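# The Minimax Regret of Locally Private Bandits Learning with Multi-Point Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the minimax regret of bandit convex optimization with $K$-point feedback under local differential privacy (LDP). Zheng et al. introduced this problem and proved regret $\tilde O(d^3\sqrt T/\varepsilon^2)$. For $\varepsilon\le1$ and $\varepsilon^2T\ge d^4$, we show that the optimal regret is

$$\Theta\Big(\frac1\varepsilon\sqrt{dT\,(1+L/K)}\Big),\qquad L=\min\{d,\ln(\varepsilon^2T)\}.$$

For strongly convex losses and two points, the optimal regret grows like $\log^2T$, rather than $\log T$, until $T$ is exponential in $d$. The lower bound rests on a signed measure whose low-dimensional marginals are probability distributions, yet are wider than any rotation-invariant distribution on the ball would allow. We also treat two variants. Privatizing the two loss values separately costs exactly one more factor $1/\varepsilon$ in the convex case. If users keep their query points secret, three points match the full-information private rate, while two points in general do not.

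## 1 Introduction

In Bandit Convex Optimization (BCO), a learner sees each convex loss only through its values at the points played. A second evaluation per round makes the problem much easier [2]. Two points give regret $O(\sqrt{dT})$ for convex losses and $O(d\log T)$ for strongly convex losses [3, 4], whereas noisy one-point feedback costs $\Omega(d\sqrt T)$ in both cases [5].

When each loss belongs to a different user, its values are sensitive. Local Differential Privacy (LDP) [6] requires the user to randomize them before they reach the server. Zheng, Cai, Huang, Li and Wang [1] gave the first LDP algorithm for multi-point BCO. Its regret is $\tilde O(d^3\sqrt T/\varepsilon^2)$, or $\tilde O(d^3\log T/(\mu\varepsilon^2))$ for $\mu$-strongly convex losses. They took $K=2$, regarding larger $K$ as essentially the same problem. Their contextual bandit results have since been improved (see, e.g., [10]). For the multi-point problem, we know of no lower bound beyond those that hold when users see whole gradients [7, 8].

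Up to logarithms, the gap is easy to close. A derivative along a random unit vector is typically of size $1/\sqrt d$, so it can be clipped at about $\sqrt{\log T/d}$ before it is privatized [9]. This leaves a factor that grows with the horizon, and for large $T$ it changes the power of $d$. Is that factor an artifact of clipping, or does every private learner pay it?

| Protocol | Points | Convex | Strongly convex |
|---|---|---|---|
| Public points, bound of [1] | $K=2$ | $\tilde O(d^3\sqrt T/\varepsilon^2)$ | $\tilde O(d^3\log T/(\mu\varepsilon^2))$ |
| Public points | $K\ge2$ | $\Theta(\sqrt{dT(1+L/K)}/\varepsilon)$ | $\Theta(d(1+L/K)\ln n/(\mu\varepsilon^2))$ |
| Separate values | $K=2$ | $\Theta(\sqrt{dLT}/\varepsilon^2)$ | $\Theta(dL\ln n/(\mu\varepsilon^4))$ |
| Secret points | $K\ge3$ | $\Theta(\sqrt{dT}/\varepsilon)$ | $\Theta(d\ln n/(\mu\varepsilon^2))$ |
| Secret points, constant $\varepsilon$ | $K=2$ | $\Theta(\sqrt{dT\ln d})$ | $\Theta(d\ln d\,\ln n/\mu)$ |

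*Table 1: Minimax regret under $\varepsilon$-LDP and condition (1) below. Here $L=\min\{d,\ln n\}$ and $n=\varepsilon^2T$, except that $n=\varepsilon^4T$ for separate values.*

**Our Contributions:** We show that the factor is necessary, and we identify the feature of the protocol that causes it (see Table 1).

**(1)** In the protocol of [1], where the server chooses the points, we prove matching upper and lower bounds for every $K$. The upper bound uses one $\varepsilon$-LDP bit per user. The lower bound holds for all adaptive $(\varepsilon,\delta)$-LDP algorithms with $\delta\le1/T$. In particular, $K=\Theta(L)$ points are necessary and sufficient to match full information.

**(2)** Zheng et al. note that their analysis breaks down if the two values are perturbed independently. We show that separate randomizers can nevertheless achieve polylogarithmic regret for strongly convex losses, and we find their exact cost.

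**(3)** If the user draws the points and hides them from the server, we remove the factor $L$ with three points. With two points, a factor $\ln d$ remains at constant $\varepsilon$.

**Comparison with Prior Work:** The earlier lower bounds [7, 8] give optimization error $\Omega(\sqrt{d/T}/\varepsilon)$ for convex losses and $\Omega(d/(\mu\varepsilon^2T))$ for strongly convex losses. They are tight for gradient feedback, so they cannot detect the factor $1+L/K$. When privacy is combined with a communication limit in mean estimation, only the stricter constraint matters [11]. Our result shows that a limit on evaluations behaves differently.

Our algorithms use the double smoothing of [3], the concentration argument of [4] and the scalar clipping of DPZero [9]. For public points and $K=2$, the upper bound is a routine combination of these ideas. Our lower bounds use the van Trees inequality [13], as was done for LDP in [12], and handle $\delta$ in the spirit of [14]. Trade-offs between bias and privacy in the central model appear in [15]. The new ingredient is Lemma 1, a continuous analogue of the locally consistent pseudo-distributions of [22].

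Separate privatization is the componentwise LDP of Amorino and Gloter [16], who found the effective sample size $\varepsilon^4T$ in estimation problems. Our encoder for it is a periodic quantizer, as in [17]. Privacy arising from the randomness of zeroth-order estimators is studied in [19, 20]. We combine that randomness with dummy messages, as in the privacy blanket of [18].

## 2 Preliminaries

**Notations:** Throughout, $d\ge2$, $K\ge2$ and $0<\varepsilon\le1$. The unit ball of $\mathbb R^d$ is $\mathbb B$, the projection onto it is $\Pi$, and $\mathbb S$ is the sphere of radius $\sqrt d$. We write $[a]_\tau$ for $a$ clipped to $[-\tau,\tau]$. Constants in $O,\Omega,\Theta$ are absolute. Message spaces are standard Borel.

For $0\le\mu\le1/2$, let $\mathcal F_\mu$ be the class of $1$-Lipschitz, $\mu$-strongly convex functions on $\mathbb B$, where $\mu=0$ means convex. Other radii and Lipschitz constants follow by rescaling. An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F_\mu$, and

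$$\mathrm{Reg}_T=\mathbb E\Big[\frac1K\sum_{t=1}^T\sum_{i=1}^Kf_t(x_{t,i})\Big]-\min_{x\in\mathbb B}\sum_{t=1}^Tf_t(x).$$

Lower bounds refer to the worst loss sequence.

**Definition 1 (LDP).** A randomized map $Q$ is $(\varepsilon,\delta)$-LDP if $\Pr[Q(f)\in U]\le e^\varepsilon\Pr[Q(f')\in U]+\delta$ for all inputs $f,f'$ and events $U$. When $\delta=0$ we write $\varepsilon$-LDP.

In round $t$ the server sends an *instruction*, chosen from its own coins and the earlier messages. User $t$ answers with one message. We consider three protocols.

- **Public points.** The instruction consists of $K$ points and a randomizer, which the user applies to the $K$ loss values. For every instruction, the map from $f_t\in\mathcal F_\mu$ to the message must be LDP. This is the setting of [1].
- **Separate values.** There are two public points. Each value passes through its own $\varepsilon$-LDP randomizer on $\mathbb R$, and the two randomizers use independent coins.
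- **Secret points.** The user draws coins $\omega$, independent of $f_t$, which determine the $K$ points. The message is a randomized function of $\omega$ and the $K$ values. For every instruction, the map from $f_t$ to the message must be LDP, with probabilities taken over $\omega$ as well.

Let $n=\varepsilon^2T$, except that $n=\varepsilon^4T$ for separate values, and let $L=\min\{d,\ln n\}$. All regret bounds assume

$$n\ge d^4\ \text{ if }\mu=0,\qquad n\ge(d/\mu)^4\ \text{ if }\mu>0.\tag{1}$$

For comparison, the convex bound of [1] is nontrivial only when $\varepsilon^4T\ge d^6$. To state both cases at once, we write

$$\mathcal R(V)=\sqrt{VT}\ \text{ if }\mu=0,\qquad \mathcal R(V)=\frac{V\ln n}{\mu}\ \text{ if }\mu>0.$$

For $a\in[-1,1]$, let $\mathrm{RR}(a)$ be a random sign with mean $\varepsilon a/3$. It is $\varepsilon$-LDP, since $(3+\varepsilon)/(3-\varepsilon)\le1+\varepsilon$.

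We use two concentration inequalities [21]. For a $1$-Lipschitz function $F$, the probability $\Pr[F\ge\mathbb EF+t]$ is at most $e^{-t^2/2}$ under $\mathcal N(0,I_d)$, and at most $e^{-t^2/4}$ under the uniform law on $\mathbb S$.

## 3 Optimal Multi-Point Bandits Learning with Public Points

### 3.1 A One-Bit Algorithm

All our algorithms plug a private gradient subroutine into Algorithm 1. The parameter $V$ bounds the subroutine's second moment. The step $h>0$ is taken sufficiently small as a function of $d$, $T$ and $\varepsilon$.

> **Algorithm 1: Gradient Descent with a Private Subroutine**
>
> **Initialize:** $y_1=0$ and $\rho=1/T$. Set $\eta_t=1/\sqrt{VT}$ if $\mu=0$, and $\eta_t=2/(\mu(t+V))$ otherwise.
>
> **For** $t=1,\dots,T$:
> 1. The server draws $\xi_t$ uniformly from the ball of radius $\rho$ around $(1-2\rho)y_t$.
> 2. The subroutine plays points of the form $x(u)=\Pi(\xi_t+hu)$ and returns $\hat g_t$. Spare queries repeat a point.
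> 3. The server sets $y_{t+1}=\Pi(y_t-\eta_t\hat g_t)$.

Write $D(u)=(f_t(x(u))-f_t(\xi_t))/h$, which is a $1$-Lipschitz function of $u$. The first subroutine reports one directional derivative. It uses the other points only to estimate the norm of the gradient. Clipping at that estimate shrinks every gradient by the same known factor, which the server can undo.

> **Algorithm 2: Subroutine for $K$ Public Points**
>
> **Notations:** $\ell=\min\{K-1,d\}$ and $\tau=\min\{\sqrt{d/\ell},\,1+4\sqrt{\ln n/\ell}\}$. For $a\in\mathbb R^\ell$, let $\phi(a)=[a_1]_{\|a\|/\sqrt\ell}$. Let $\kappa=\mathbb E[\phi(w)w_1]$, with $w$ uniform on the sphere of radius $\sqrt\ell$ in $\mathbb R^\ell$.
>
> 1. **Server:** draw uniformly random orthogonal vectors $u_1,\dots,u_\ell\in\mathbb S$, and play $x(0),x(u_1),\dots,x(u_\ell)$.
> 2. **User:** form $a=(D(u_1),\dots,D(u_\ell))$ and send $Z=\mathrm{RR}([\phi(a)]_\tau/\tau)$.
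> 3. **Server:** return $\hat g=3\tau Zu_1/(\varepsilon\kappa)$.

**Theorem 1.** *Algorithm 2 is $\varepsilon$-LDP.*

**Theorem 2.** *Algorithm 1, run with Algorithm 2, has*
$$\mathrm{Reg}_T=O\Big(\mathcal R\big(d(1+L/K)/\varepsilon^2\big)\Big).$$

### 3.2 A Matching Lower Bound

Our main result is that no choice of points or randomizers does better.

**Theorem 3.** *Let $\delta\le1/T$. Every $(\varepsilon,\delta)$-LDP algorithm with $K$ public points has*
$$\mathrm{Reg}_T=\Omega\Big(\mathcal R\big(d(1+L/K)/\varepsilon^2\big)\Big).$$
*This holds even for i.i.d. linear losses, with the known term $\frac\mu2\|x\|^2$ added when $\mu>0$.*

**Corollary 4.** *Consider public points with $\delta\le 1/T$. If $K=2$, $\mu>0$ and $\varepsilon^2T\le e^d$, the minimax regret is $\Theta(d\ln^2(\varepsilon^2T)/(\mu\varepsilon^2))$. If $K\le d$, $\mu=0$ and $\varepsilon^2T\ge e^d$, it is $\Theta(d\sqrt{T/K}/\varepsilon)$.*

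So for long horizons, the cost $\sqrt{d/K}$ of bandit feedback and the cost $\sqrt d/\varepsilon$ of privacy multiply. The proof rests on the following construction.

**Lemma 1.** *For integers $2\le k\le d$ and $1\le m\le d$, there is a signed measure $\nu$ on $\mathbb B$ with a radial density such that:*

1. *its total variation $\|\nu\|=|\nu|(\mathbb B)$ is at most $8^m$;*
2. *its projection onto every $k$-dimensional subspace is a probability measure;*
3. *$s^2:=\int g_1^2\,d\nu(g)\ \ge\ \sigma^2:=\dfrac{1+m/k}{21d}$.*

A rotation-invariant probability measure on $\mathbb B$ has $s^2\le1/d$. Allowing negative mass gains a factor of order $m/k$, and $k$ linear measurements never see the negative part.

We draw the gradient $g$ of the loss from $|\nu|/\|\nu\|$, perturbed by $s^{-2}\langle\theta,g\rangle\,\nu$. The perturbation moves the mean to $\theta$. In each low-dimensional projection it is spread thinly over a window of width $s$, so a bounded statistic responds to it only at rate $1/s$. Private messages behave like bounded statistics. Keeping the perturbed measure nonnegative forces $\theta$ to be exponentially small in $m$, and this limits $m$ to order $\ln n$.

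## 4 Multi-Point Bandits Learning under Other Local Protocols

### 4.1 Warm-Up: Separately Privatized Values

Adding independent Gaussian noise to each value produces a noisy one-point problem, where $\Omega(\sqrt T)$ regret is unavoidable [5]. A periodic encoding avoids this, because the common part of the two values becomes a common phase. Let $\mathrm{sq}(a)=\operatorname{sign}\sin(2\pi a)$.

> **Algorithm 3: Subroutine for Separate Values**
>
> **Notations:** $\tau=\min\{\sqrt d,\,4\sqrt{\ln n}\}$.
>
> 1. **Server:** draw $u\in\mathbb S$ and $\varphi\in[0,1)$ uniformly, and play $x(0),x(u)$.
> 2. **User:** send $Z_1=\mathrm{RR}\big(\mathrm{sq}(\frac{f_t(x(0))}{4\tau h}+\varphi+\frac14)\big)$ and $Z_2=\mathrm{RR}\big(\mathrm{sq}(\frac{f_t(x(u))}{4\tau h}+\varphi)\big)$.
> 3. **Server:** return $\hat g=9\tau Z_1Z_2u/\varepsilon^2$.

**Theorem 5.** *Each randomizer in Algorithm 3 is $\varepsilon$-LDP. With this subroutine, Algorithm 1 has $\mathrm{Reg}_T=O(\mathcal R(dL/\varepsilon^4))$.*

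**Theorem 6.** *Every algorithm with separate values has $\mathrm{Reg}_T=\Omega(\mathcal R(dL/\varepsilon^4))$. If $d\ge L/\varepsilon^2$, this holds for losses bounded by $1$ in absolute value.*

### 4.2 Secret Query Points

For $w,v\sim\mathcal N(0,I_d)$ and any $g\in\mathbb R^d$,

$$\mathbb E[w\sin\langle g,w\rangle]=e^{-\|g\|^2/2}g,\qquad \mathbb E\cosh\langle g,v\rangle=e^{\|g\|^2/2}.\tag{2}$$

The sine is bounded but biased, and an independent hyperbolic cosine cancels the bias exactly. The correction is unbounded. However, if $v$ is secret, its tails are small for every loss, so dummy messages can hide it.

Given a symmetric distribution $q$, let $\mathrm{Mix}_q(Y)$ equal $Y$ with probability $\varepsilon/9$, and a fresh sample from $q$ otherwise.

> **Algorithm 4: Subroutine for Three Secret Points**
>
> **Notations:** $q(\pm e^{j+1})\propto e^{-j^2/2}$ for $j=0,1,2,\dots$
>
> 1. **Server:** draw and send $w\sim\mathcal N(0,I_d)$.
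> 2. **User:** secretly draw $v\sim\mathcal N(0,I_d)$ and play $x(v),x(-v),x(v+w)$. Set $a=D(v+w)-D(v)$, $b=(D(v)-D(-v))/2$ and $J=\lfloor|b|\rfloor$. Draw $Y\in\{\pm e^{J+1}\}$ with mean $\sin a\cosh b$, and send $Z=\mathrm{Mix}_q(Y)$.
> 3. **Server:** return $\hat g=9Zw/\varepsilon$.

**Theorem 7.** *Algorithm 4 is $\varepsilon$-LDP.*

**Theorem 8.** *Algorithm 1, run with Algorithm 4, has $\mathrm{Reg}_T=O(\mathcal R(d/\varepsilon^2))$. For $\delta\le1/T$, this is optimal among $(\varepsilon,\delta)$-LDP algorithms with any number of secret points.*

The third point cannot be dropped.

**Theorem 9.** *With two secret points, the minimax regret under $\varepsilon$-LDP is $\Omega(\mathcal R(d/\varepsilon^2+d\ln d))$ and $O(\mathcal R(d\ln d/\varepsilon^2))$.*

These two bounds match for constant $\varepsilon$. The lower bound uses the fact that losses in $\mathcal F_\mu$ may contain an arbitrary additive constant.

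## 5 Conclusions

With public points, locally private $K$-point BCO is as hard as first-order optimization with gradient variance $d(1+L/K)/\varepsilon^2$. The logarithm introduced by clipping is therefore intrinsic to the protocol, and three secret points remove it. We have not determined the sharp rates for horizons shorter than (1), for $\varepsilon>1$, or for two secret points as $\varepsilon\to0$.

**Broader Impact.** The guarantees of Section 4.2 require that the server cannot observe the points played. They should not be relied on in systems that log users' actions.

# Appendix

## A Omitted Proofs in Section 3

### A.1 Upper Bound

**Lemma 2.** *Let $V\ge T/n$. Suppose that in each round, conditionally on the past,*

- *$\mathbb E\|\hat g_t\|^2\le V$;*
- *$\|\mathbb E[\hat g_t-\nabla f_t(\xi_t)]\|\le n^{-1/2}$;*
- *each point played has expected distance at most $\rho$ from $\xi_t$.*

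*Then Algorithm 1 has $\mathrm{Reg}_T=O(\mathcal R(V))$.*

*Proof.* The gradient at $\xi_t$ exists almost surely. Let $x^*$ be the best fixed point and $\Delta_t=\|y_t-x^*\|\le2$. Since $\|\xi_t-y_t\|\le3\rho$,
$$f_t(\xi_t)-f_t(x^*)\le\langle\nabla f_t(\xi_t),y_t-x^*\rangle-\tfrac\mu2\Delta_t^2+O(\rho).$$
The update gives $\Delta_{t+1}^2\le\Delta_t^2-2\eta_t\langle\hat g_t,y_t-x^*\rangle+\eta_t^2\|\hat g_t\|^2$. Hence
$$\mathrm{Reg}_T\le O(1)+\sum_t\mathbb E\Big[\frac{\Delta_t^2-\Delta_{t+1}^2}{2\eta_t}+\frac{\eta_tV}2+\frac{\Delta_t}{\sqrt n}-\frac\mu2\Delta_t^2\Big].$$
For $\mu=0$ the sum is at most $3\sqrt{VT}$. For $\mu>0$, use $\Delta_t/\sqrt n\le1/(\mu n)+\mu\Delta_t^2/4$. The terms in $\Delta_t$ then telescope, and the sum is at most
$$\frac{\mu V}4+\frac V\mu\ln\Big(1+\frac TV\Big)+\frac T{\mu n}=O\Big(\frac{V\ln n}\mu\Big).\qquad\square$$

**Lemma 3.** *For every fixed $u\in\mathbb R^d$, we have $\mathbb E_{\xi_t}|D(u)-\langle\nabla f_t(\xi_t),u\rangle|\le2dh\|u\|^2/\rho$.*

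*Proof.* The left side is at most $2\|u\|$, so we may assume $h\|u\|<\rho$. Then no projection occurs, and almost surely
$$\langle\nabla f_t(\xi_t),u\rangle\le D(u)\le\langle\nabla f_t(\xi_t+hu),u\rangle.$$
The points $\xi_t$ and $\xi_t+hu$ are uniform on two balls of radius $\rho$, whose intersection contains a ball of radius $\rho-h\|u\|$. Their total variation distance is therefore at most $dh\|u\|/\rho$. The claim follows because $|\langle\nabla f_t,u\rangle|\le\|u\|$. $\square$

To *linearize* a subroutine, replace each $D(u)$ by $\langle g,u\rangle$, where $g=\nabla f_t(\xi_t)\in\mathbb B$. Suppose that the mean of $\hat g$, given $\xi_t$ and the directions, is Lipschitz in the values $D(u)$ with a constant depending only on $d$. By Lemma 3, linearization then changes $\mathbb E\hat g$ by an amount that tends to $0$ with $h$, uniformly in $f_t$ and $y_t$. The distance condition of Lemma 2 also holds for small $h$. So it suffices to bound the second moment, and to bound the linearized bias by $\frac12n^{-1/2}$.

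**Proof of Theorem 1.** The message is $\mathrm{RR}$ applied to a number in $[-1,1]$. $\square$

**Proof of Theorem 2.** We have $\kappa=\mathbb E\min\{w_1^2,|w_1|\}\ge\mathbb E[w_1^2-w_1^4/6]\ge1/2$, since $\mathbb Ew_1^2=1$ and $\mathbb Ew_1^4\le3$. Also $\tau^2\le2+32L/\ell$ and $L/\ell\le1+2L/K$. Therefore
$$\|\hat g\|^2\le36d\tau^2/\varepsilon^2=O\big(d(1+L/K)/\varepsilon^2\big).$$

The conditional mean of $\hat g$ is $[\phi(a)]_\tau u_1/\kappa$, which is Lipschitz in $a$. So we may linearize and take $a_i=\langle g,u_i\rangle$. Then $a$ is rotation invariant in $\mathbb R^\ell$, with $\mathbb E\|a\|^2=\ell\|g\|^2$. As $\phi$ is positively homogeneous, $\mathbb E[\phi(a)a_1]=\kappa\|g\|^2$. The vector $\mathbb E[\phi(a)u_1]$ is fixed by every orthogonal map that fixes $g$, so it equals $\kappa g$.

Thus only the clipping at $\tau$ causes bias. It is active only if $\|a\|>\min\{\sqrt d,\sqrt\ell+4\sqrt{\ln n}\}$. Now $\|a\|$ is distributed as $\|g\|$ times the norm of $\ell$ coordinates of a uniform point of $\mathbb S$. So $\|a\|\le\sqrt d$, and by concentration the clipping is active with probability at most $n^{-4}$. The bias is at most $2dn^{-4}\le\frac12n^{-1/2}$, and Lemma 2 applies. $\square$

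### A.2 The Signed Measure

**Proof of Lemma 1.** For $\alpha\ge d-1$, let $\pi_\alpha$ be the probability density on the unit ball of $\mathbb R^k$ proportional to $(1-\|y\|^2)^\alpha$. Let $\bar\pi_\alpha$ be the probability density on $\mathbb B$ proportional to $(1-\|g\|^2)^{\alpha-(d-k)/2}$. Integrating out $d-k$ coordinates, after rescaling them by $\sqrt{1-\|y\|^2}$, shows that $\pi_\alpha$ is the $k$-dimensional marginal of $\bar\pi_\alpha$.

Write $\pi=\pi_{d-1}$, and define
$$X=-d\ln(1-\|y\|^2),\qquad W=(1-e^{-X/m})^m,\qquad N=\mathbb E_\pi W.$$
Expanding $W$ binomially, the probability density $\tilde\nu=W\pi/N$ equals
$$\tilde\nu=\frac1N\sum_{j=0}^m(-1)^j\binom mjc_j\,\pi_{d-1+jd/m},\qquad c_j=\mathbb E_\pi e^{-jX/m}\in(0,1].$$
Let $\nu$ be the same combination of the densities $\bar\pi_{d-1+jd/m}$. It is radial and has marginal $\tilde\nu$, which proves property 2. Also $\|\nu\|\le2^m/N$.

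Under $\pi$, the variable $\|y\|^2$ has law $\mathrm{Beta}(k/2,d)$. Since $k\ge2$, it stochastically dominates $\mathrm{Beta}(1,d)$, so $X$ dominates a standard exponential variable. As $W$ increases with $X$,
$$N\ge\int_0^\infty e^{-x}(1-e^{-x/m})^m\,dx=m\int_0^1z^{m-1}(1-z)^m\,dz=\binom{2m}m^{-1}\ge4^{-m}.$$
This proves property 1.

If $X\le m/8$ then $W\le8^{-m}$, so $\tilde\nu(X\le m/8)\le2^{-m}\le1/2$. If $X>m/8$ then $\|y\|^2\ge1-e^{-m/(8d)}\ge m/(9d)$. Hence
$$s^2=\frac1k\mathbb E_{\tilde\nu}\|y\|^2\ge\frac m{18dk}.$$
Since $W$ increases with $\|y\|$, we also have $s^2\ge\frac1k\mathbb E_\pi\|y\|^2=\frac1{k+2d}\ge\frac1{3d}$. Averaging the two bounds with weights $18/21$ and $3/21$ gives property 3. $\square$

### A.3 Lower Bound

**Hard instances.** Fix $k$ and $m$, and take $\nu,s,\sigma$ from Lemma 1. Let $P_0=|\nu|/\|\nu\|$, and define $S:\mathbb B\to\mathbb R^d$ by
$$S(g)\,dP_0=s^{-2}g\,d\nu.$$
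Then $\|S\|\le A:=8^m/\sigma^2$. Note that $\sigma\le1\le A$. For $\|\theta\|\le1/(2A)$, put $dP_\theta=(1+\langle\theta,S\rangle)\,dP_0$. By symmetry, $\int S\,dP_0=\int g\,dP_0=0$ and $\int gg^\top d\nu=s^2I_d$. So $P_\theta$ is a probability measure on $\mathbb B$ with mean $\theta$.

The losses are i.i.d. copies of
$$f(x)=\tfrac\mu2\|x\|^2+\tfrac12\big(c+\langle g,x\rangle\big),\qquad g\sim P_\theta,$$
where $c$ is an independent centered offset whose law is specified in each proof. These losses lie in $\mathcal F_\mu$.

Fix an instruction. Let $Q_g$ be the law of the message $z$ given $g$, averaged over $c$ and the user's coins. Define
$$M=\int Q_g\,dP_0,\qquad \chi(z)=\mathbb E_{\theta=0}[S(g)\mid z],\qquad \mathcal I=\mathbb E_M\|\chi\|^2.$$
Then $\|\chi\|\le A$ and $\mathbb E_M\chi=0$. Under $P_\theta$, the message has law $(1+\langle\theta,\chi\rangle)M$.

**Lemma 4.** *Let $\psi:\mathbb B\to\mathbb R$ be bounded and measurable. Suppose that $\psi$ depends on at most $k-1$ linear functionals of $g$, or that $k=d$. Then*
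$$\Big\|\int\psi S\,dP_0\Big\|\le\frac1s\Big(\int\psi^2d\nu\Big)^{1/2}\le\frac{\|\psi\|_\infty}\sigma.$$

*Proof.* For a unit vector $v$, both $\psi(g)$ and $\langle v,g\rangle$ are functions of the projection of $g$ onto a single $k$-dimensional subspace. The image of $\nu$ on that subspace is a probability measure. Cauchy–Schwarz therefore applies, and gives $\int\psi\,\langle v,g\rangle\,d\nu\le s(\int\psi^2d\nu)^{1/2}\le s\|\psi\|_\infty$. Divide by $s^2$. $\square$

**Lemma 5.** *Suppose $64^m\le64n^{1/8}$ and $V\le d^2\sigma^2T/n$. If every instruction satisfies $\mathcal I\le d^2/V$, then $\mathrm{Reg}_T=\Omega(\mathcal R(V))$.*

*Proof.* Let $r\le1/(2A)$. Draw the coordinates of $\sqrt d\,\theta/r$ independently from the density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. This density has second moment $1/7$, mean absolute value $5/16$ and Fisher information $10$. Hence
$$\|\theta\|\le r,\qquad \mathbb E\|\theta\|^2=r^2/7,\qquad \mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=5r/16.$$

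Let $H_t$ consist of the server's coins and the first $t$ messages. Relative to $\theta=0$, its likelihood is $\prod_{j\le t}(1+\langle\theta,\chi_j\rangle)$, where $\chi_j$ is the value of $\chi$ in round $j$. Given $\theta$, the score $\sum_j\chi_j/(1+\langle\theta,\chi_j\rangle)$ is a sum of martingale differences, each with second moment at most $2d^2/V$.

Let $\Sigma$ be this score plus the score of the prior, so that $\mathbb E\|\Sigma\|^2\le2td^2/V+10d^2/r^2$. For any bounded estimator $\hat\theta(H_t)$, integration by parts in $\theta$ gives $\mathbb E\langle\hat\theta-\theta,\Sigma\rangle=d$. Cauchy–Schwarz yields the van Trees bound
$$\mathbb E\|\hat\theta-\theta\|^2\ge\big(2t/V+10/r^2\big)^{-1}.\tag{3}$$

Given $H_{t-1}$, the points of round $t$ are independent of $(\theta,f_t)$. Let $\bar x_t\in\mathbb B$ be the conditional mean of their average, and let $F_\theta(x)=\frac\mu2\|x\|^2+\frac12\langle\theta,x\rangle$. By Jensen's inequality, the worst-case regret is at least $\sum_t\mathbb E[F_\theta(\bar x_t)-\min_{\mathbb B}F_\theta]$. The hypotheses and $\sigma^2\ge1/(21d)$ also give
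$$\frac T{VA^2}\ge\frac{n\sigma^2}{64^md^2}\ge\frac{n^{7/8}}{1344\,d^3}.\tag{4}$$

*Case $\mu=0$.* Take $r=\min\{1/(2A),\sqrt{V/(2T)}\}$. By (1) and (4), $r=\Omega(\sqrt{V/T})$. By (3), the posterior mean $\hat\theta=\mathbb E[\theta\mid H_{t-1}]$ has mean squared error at least $r^2/11$. So $\mathbb E\|\hat\theta\|^2\le r^2/7-r^2/11\le r^2/16$. Each round therefore contributes at least $\frac12(\mathbb E\|\theta\|-\mathbb E\|\hat\theta\|)\ge r/32$, for a total of $\Omega(\sqrt{VT})$.

*Case $\mu>0$.* Take $r=\mu/A$. The minimizer $-\theta/(2\mu)$ lies in $\mathbb B$, and $F_\theta(x)-\min F_\theta=\|2\mu x+\theta\|^2/(8\mu)$. Applying (3) to $-2\mu\bar x_t$ and summing over $t$ gives regret at least
$$\frac V{16\mu}\ln\Big(1+\frac{T\mu^2}{5VA^2}\Big).$$
By (1), $d^3/\mu^2\le n^{3/4}$. So (4) gives $T\mu^2/(VA^2)\ge n^{1/8}/1344$, and the logarithm is $\Omega(\ln n)$. $\square$

**Proof of Theorem 3.** Take $c=0$, $k=\min\{K+1,d\}$ and
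$$m=\min\{d,\lceil(\ln n)/40\rceil\}.\tag{5}$$
Then $64^m\le64n^{1/8}$, $L/40\le m\le L$, and $d\sigma^2=\Omega(1+L/K)$.

Fix an instruction. Averaging the privacy inequalities over $P_0$ gives, for all $g$ and $U$,
$$Q_g(U)\le e^\varepsilon M(U)+\delta,\qquad M(U)\le e^\varepsilon Q_g(U)+\delta.$$
Take the density of the part of $Q_g$ that is absolutely continuous with respect to $M$, and let $1+\psi_g(z)$ be this density clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then $|\psi_g|\le2\varepsilon$ and
$$Q_g=(1+\psi_g)M+E_g,\qquad E_g=(Q_g-e^\varepsilon M)_+-(e^{-\varepsilon}M-Q_g)_+,$$
so $\|E_g\|\le2\delta$.

The points are public, so $Q_g$ depends on $g$ only through $\langle g,x_1\rangle,\dots,\langle g,x_K\rangle$. We may therefore choose $\psi_g(z)$ to be a measurable function of $z$ and these $K$ numbers. Lemma 4 then gives $\|\int\psi_g(z)S(g)\,dP_0\|\le2\varepsilon/\sigma$ for every $z$.

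Now $\mathcal I=\iint\langle\chi(z),S(g)\rangle\,Q_g(dz)\,P_0(dg)$. Insert the decomposition of $Q_g$. The term $M$ contributes zero because $\int S\,dP_0=0$, and so
$$\mathcal I\le\frac{2\varepsilon}\sigma\sqrt{\mathcal I}+2\delta A^2,\qquad\text{whence}\qquad \mathcal I\le\frac{4\varepsilon^2}{\sigma^2}+4\delta A^2.$$
Since $\delta\le1/T=\varepsilon^2/n$,
$$\delta A^2\le\frac{\varepsilon^2}{\sigma^2}\cdot\frac{21d\cdot64n^{1/8}}n=O\Big(\frac{\varepsilon^2}{\sigma^2}\Big).$$
Lemma 5 applies with $V$ a small constant multiple of $d^2\sigma^2/\varepsilon^2$, which is $\Omega(d(1+L/K)/\varepsilon^2)$. $\square$

Corollary 4 follows by substituting $L=\ln n$ and $L=d$ in Theorems 2 and 3.

## B Omitted Proofs in Section 4

**Proof of Theorem 5.** Privacy follows from that of $\mathrm{RR}$. The second moment is $81d\tau^2/\varepsilon^4=O(dL/\varepsilon^4)$.

The function $C(\Delta)=\int_0^1\mathrm{sq}(\varphi+\Delta)\,\mathrm{sq}(\varphi)\,d\varphi$ has period $1$ and equals $1-4|\Delta|$ for $|\Delta|\le1/2$. With $a=D(u)$, the conditional mean of $\hat g$ is $\tau\,C(\frac14-\frac a{4\tau})\,u$. This is Lipschitz in $a$, and it equals $au$ when $|a|\le\tau$.

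After linearization, $\mathbb E[au]=g$, $|a|\le\sqrt d$ and $\Pr[|a|>\tau]\le2n^{-4}$. The bias is at most $4dn^{-4}\le\frac12n^{-1/2}$, and Lemma 2 applies. $\square$

**Proof of Theorem 6.** Take $k=\min\{3,d\}$ and $m$ as in (5), now with $n=\varepsilon^4T$. Let $c$ be uniform on $[-B,B]$, where $B=\sigma/\varepsilon$. If $d\ge L/\varepsilon^2$, then $B\le1/4$ and $|f|\le1$.

Fix an instruction, and regard randomizer $i$ as acting on $c+\langle g,x_i\rangle$. On input $a$, it has a density $1+\psi_i(z_i,a)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to its law on input $0$. With respect to the product of these reference laws, $Q_g$ has density
$$\Lambda_g(z)=\mathbb E_c\prod_{i=1}^2\big(1+\psi_i(z_i,c+\langle g,x_i\rangle)\big)\ge e^{-2}.$$
By Bayes' rule, $\|\chi(z)\|\le e^2\|\int\Lambda_g(z)S\,dP_0\|$. We expand the product and bound the contribution of each term to this integral.

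- The constant term contributes $0$.
- The term $\mathbb E_c\psi_1\psi_2$ is bounded by $4\varepsilon^2$ and depends on two linear functionals of $g$. By Lemma 4 it contributes at most $4\varepsilon^2/\sigma$.
- The function $\bar\psi_i(a)=\mathbb E_c\psi_i(z_i,c+a)$ is $(2\varepsilon/B)$-Lipschitz. Apply Lemma 4 to $\bar\psi_i(\langle g,x_i\rangle)-\bar\psi_i(0)$. Its squared integral is at most $(2\varepsilon s/B)^2$, because the one-dimensional marginals of $\nu$ are probability measures. So each of the two linear terms contributes at most $2\varepsilon/B=2\varepsilon^2/\sigma$.

Hence $\|\chi\|\le8e^2\varepsilon^2/\sigma$. Lemma 5 applies with $V$ a small constant multiple of $d^2\sigma^2/\varepsilon^4=\Omega(dL/\varepsilon^4)$. $\square$

**Lemma 6.** *Let $q$ be discrete and symmetric. Suppose that $\Pr[Y=z]\le8q(z)$ for every $z$ and every loss. Then $Z=\mathrm{Mix}_q(Y)$ is $\varepsilon$-LDP, $\mathbb EZ=\frac\varepsilon9\mathbb EY$, and $\mathbb E\|Z\|^2\le2\,\mathbb E_q\|z\|^2$.*

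*Proof.* With $p=\varepsilon/9$, we have $(1-p)q(z)\le\Pr[Z=z]\le(1+7p)q(z)$. Now use $(1+7p)/(1-p)\le1+\varepsilon$, $1+7p\le2$, and the symmetry of $q$. $\square$

**Proof of Theorem 7.** For every loss and every instruction, $b$ is an odd $1$-Lipschitz function of the secret vector $v$. So $\Pr[J=j]\le2e^{-j^2/2}$. The normalizing constant of $q$ is $2\sum_{j\ge0}e^{-j^2/2}<4$, and Lemma 6 applies. $\square$

**Proof of Theorem 8.** Apply Lemma 6 conditionally on $w$. As $\mathbb E_qz^2$ is an absolute constant, $\mathbb E\|\hat g\|^2=O(d/\varepsilon^2)$. Also $\mathbb E\hat g=\mathbb E[w\sin a\cosh b]$.

The linearized values are $a^*=\langle g,w\rangle$ and $b^*=\langle g,v\rangle$. By (2), the linearized subroutine has no bias. With $\Delta=|a-a^*|+|b-b^*|$,
$$|\sin a\cosh b-\sin a^*\cosh b^*|\le\min\{1,\Delta\}(\cosh b+\cosh b^*).$$
Both $b$ and $b^*$ are independent of $w$ and have tails bounded by $2e^{-t^2/2}$. By Cauchy–Schwarz, the actual bias is $O(\sqrt{d\,\mathbb E\Delta})$. By Lemma 3 this tends to $0$ with $h$, uniformly in $f_t$ and $y_t$. Lemma 2 gives the upper bound.

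For the lower bound, repeat the proof of Theorem 3 with $k=d$. Lemma 4 then needs no assumption on how $Q_g$ depends on $g$, and we obtain $V=\Omega(d/\varepsilon^2)$. $\square$

**Proof of Theorem 9, upper bound.** Play $x(\pm u)$ with $u$ uniform on $\mathbb S$. Put $b=(D(u)-D(-u))/2$ and $\tau=2\sqrt{\ln(2d^4)}$. For every loss, $b$ is odd and $1$-Lipschitz in $u$, so $|b|\le\sqrt d$ and $\Pr[|b|>\tau]\le d^{-4}$. The server tosses a fair coin.

- *Heads.* The server draws $u$. The user sends $Z=\mathrm{RR}([b]_\tau/\tau)$, and $\hat g=6\tau Zu/\varepsilon$.
- *Tails.* The user draws $u$ secretly and forms $\zeta=(b-[b]_\tau)u$, which satisfies $\|\zeta\|_1\le d^2$. Let $Y=\operatorname{sign}(\zeta_i)d^2\mathbf e_i$ with probability $|\zeta_i|/d^2$ for each basis vector $\mathbf e_i$, and $Y=0$ otherwise. The user sends $Z=\mathrm{Mix}_q(Y)$, where $q(\pm d^2\mathbf e_i)=d^{-4}$ and $q(0)=1-2d^{-3}$. Then $\hat g=18Z/\varepsilon$.

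Since $\Pr[Y\ne0]\le d^{-4}$ and $q(0)\ge3/4$, Lemma 6 applies, with $\mathbb E_q\|z\|^2=2d$. So both branches are $\varepsilon$-LDP, and $\mathbb E\|\hat g\|^2=O(d\ln d/\varepsilon^2)$. Finally $\mathbb E\hat g=\mathbb E[bu]$, which is unbiased after linearization. Lemmas 2 and 3 finish the proof. $\square$

**Proof of Theorem 9, lower bound.** By Theorem 8, it suffices to prove $\Omega(\mathcal R(d\ln d))$ for $d\ge3$. Take $k=3$ and $m=\lceil\frac12\log_{64}d\rceil$. Then
$$64^m\le64\sqrt d\le64n^{1/8},\qquad 8^m\le8\sqrt d,\qquad d\sigma^2=\Omega(\ln d).$$
Let $c$ have density proportional to $e^{-|c|/A}$. By Lemma 5, it is enough to show that $\mathcal I=O(1/\sigma^2)$ for every instruction.

The quantity $\mathcal I$ is the supremum of its values over finite quantizations of the message, and quantization preserves privacy. So we may assume that the message takes finitely many values. We consider only those with $M(z)>0$.

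*Step 1: removing the offset.* Given $\omega$, the two loss values are determined by $c+\langle g,x_1\rangle$ and $y=\langle g,u_\omega\rangle$, where $u_\omega$ is a unit vector along $x_2-x_1$ (arbitrary if $x_1=x_2$). Let $Q'_g$ be the law of the message when the first of these numbers is replaced by $c$. A shift by at most $1$ changes the density of $c$ by a factor of at most $e^{1/A}$. Hence $e^{-1/A}Q_g\le Q'_g\le e^{1/A}Q_g$. Privacy gives $Q_g\le eM$ for every $g\in\mathbb B$. We can therefore write
$$\Lambda_z(g):=\frac{Q'_g(z)}{M(z)}=\mathbb E_\omega\,\psi_z(\omega,\langle g,u_\omega\rangle)\le e^2\qquad\text{for all }g\in\mathbb B,\tag{6}$$
where $M(z)\psi_z(\omega,y)$ is the probability of sending $z$ given $(\omega,y)$ in the modified experiment. In particular, $\psi_z\ge0$ and $\sum_zM(z)\psi_z\le1$.

Let $\chi'(z)=\int\Lambda_zS\,dP_0$. Since $|\Lambda_z(g)-Q_g(z)/M(z)|\le2e/A$, we have $\|\chi-\chi'\|\le2e$. As $\sigma\le1$, it remains to show that $\mathbb E_M\|\chi'\|^2=O(1/s^2)$.

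*Step 2: a uniform bound.* For a unit vector $v$, rotation invariance of $|\nu|$ gives $\int|\langle v,g\rangle|\,d|\nu|\le8^m/\sqrt d\le8$. By (6),
$$\|\chi'(z)\|\le8e^2/s^2.\tag{7}$$

*Step 3: a bound on average.* Let $p$ be the one-dimensional marginal density of $\nu$. Its three-dimensional marginal is a rotation-invariant probability law, whose radius $R$ satisfies $\mathbb ER^2=3s^2$. A coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniform, so
$$p(y)=\mathbb E\big[\mathbf 1\{|y|\le R\}/(2R)\big].$$

Fix $z$ with $\chi'(z)\ne0$. Let $v$ be the direction of $\chi'(z)$, and put $\alpha=\langle v,u_\omega\rangle$. The component of $g$ orthogonal to $u_\omega$ integrates to zero by symmetry, so
$$\|\chi'(z)\|\le s^{-2}\,\mathbb E_\omega\int|\alpha|\,|y|\,\psi_z(\omega,y)\,p(y)\,dy.$$
The region $|y|\ge|\alpha|$ contributes at most $\gamma(z):=s^{-2}\mathbb E_\omega\int y^2\psi_z(\omega,y)p(y)\,dy$, and $\mathbb E_M\gamma\le1$.

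In the region $|y|<|\alpha|$, substitute $y=\lambda\alpha=\langle\lambda v,u_\omega\rangle$ with $|\lambda|<1$, and apply (6) at $g=\lambda v$. This region contributes at most
$$\frac{e^2}{s^2}\int_{-1}^1\sup_{|\alpha|\le1}|\alpha|^3|\lambda|\,p(\lambda\alpha)\,d\lambda\le\frac{e^2}{s^2}\,\mathbb E\int_{\mathbb R}\frac{|\lambda|}{2R}\min\Big\{1,\frac R{|\lambda|}\Big\}^3d\lambda=\frac{3e^2\,\mathbb ER}{2s^2}\le\frac{3e^2}s.$$

Thus $\|\chi'\|\le\gamma+3e^2/s$. Multiplying by $\|\chi'\|$, averaging over $M$ and using (7) gives
$$\mathbb E_M\|\chi'\|^2\le\frac{8e^2}{s^2}+\frac{3e^2}s\big(\mathbb E_M\|\chi'\|^2\big)^{1/2}.$$
Hence $\mathbb E_M\|\chi'\|^2=O(1/s^2)$. Lemma 5 applies with $V$ a small constant multiple of $d^2\sigma^2=\Omega(d\ln d)$. $\square$
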